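# Forward selection on row-sparse designs: the exact coherence threshold and a square-root law for path length

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Diagonal dominance; model selection consistency; orthogonal matching pursuit; variable screening.

*MSC 2010:* Primary 62J05; secondary 60J10

*Abstract:* Suppose each predictor in a linear model is correlated with at most $s\ge2$ others, with correlations at most $\mu$ in absolute value. Wieczorek and Lei proved that forward selection (FS) is path-consistent when $\mu<1/(3.4s)$. We determine how far this can be pushed. At the population level, FS always selects the $k$ true variables first if and only if $\mu\le(2s-1)/\{s(4s-3)\}$. For every $\mu<1/s$, it collects them within $k\sqrt{\pi/\{2(1-s\mu)\}}$ steps, whatever the coefficients. This bound has the right order for all $s\ge3$. For fixed $s\mu$ and large $s$, it is attained to within $3k/2$ steps. When $s\ge3$ and $\mu\ge1/s$, no bound in terms of $k$ exists. With a fixed margin, the guarantees carry over to sub-Gaussian samples under a beta-min condition when $k^2\log(p)/n\to0$.

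## 1. INTRODUCTION

Consider $n$ independent observations from the model

$$Y_i=\mathbf X_i^T\beta+\epsilon_i,$$

where the $p$ predictors have correlation matrix $\Sigma$ and $\beta$ has support $J_*$ of size $k\ge1$. Forward selection (FS) builds models $\hat J_1\subset\hat J_2\subset\cdots$ by repeatedly adding the variable that most reduces the residual sum of squares. Any stopping rule is limited by this path. It can return $J_*$ only if $\hat J_k=J_*$, and it can return a small superset of $J_*$ only if the true variables enter early.

Wieczorek and Lei (2022) give conditions under which $\mathbb P(\hat J_k=J_*)\to1$. Their main theorem needs all correlations to be below $1/(2k-1)$. Their Corollary 3.1 removes this dependence on $k$ for row-sparse designs. If each row of $\Sigma$ has at most $s$ nonzero off-diagonal entries, it suffices that these be bounded by some $\mu<1/(3.4s)$. We ask how much correlation FS can actually tolerate on such designs.

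We first find the exact threshold for a correct path,

$$\mu_s=\frac{2s-1}{s(4s-3)}.$$

It is smaller than the value $1/(2s-1)$ suggested by the usual extremal example, a clique. Deep regular trees are harder for FS than cliques.

Our main contribution concerns the path above this threshold. Let $T$ be the number of steps FS needs to include all of $J_*$. If the absolute off-diagonal row sums of $\Sigma$ are at most $\theta<1$, then at the population level

$$T\le k\sqrt{\frac{\pi}{2(1-\theta)}}.$$

For row-sparse designs we may take $\theta=s\mu$. We construct row-sparse designs that come within $3k/2$ steps of this bound, so both the exponent $1/2$ and the constant $\sqrt{\pi/2}$ are optimal as $\theta\to1$. All of our theorems also hold for orthogonal matching pursuit (OMP).

Earlier bounds on the length of a greedy path rest on eigenvalues. Zhang (2011) bounds the number of OMP steps through a restricted condition number, which here gives order $k(1-\theta)^{-1}\log\{2/(1-\theta)\}$. For FS, Wang (2009) proves a screening property, and Kozbur (2020) bounds the number of false selections by a multiple of $k$ that depends on sparse eigenvalues. For general sparse least squares, Lin et al. (2026) give conditional evidence that no efficient algorithm improves the exponent one of the restricted condition number. Section 3.2 shows that eigenvalue information cannot give our square root. Our proof instead counts false selections as records of a killed random walk.

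**Notation and definitions** We treat the predictors $X_j$ as unit vectors, with covariance as the inner product. $Res(\cdot\mid X_Q)$ is the residual after projection on the variables indexed by $Q$. Variables outside $J_*$ are called spurious, and $\beta_{min}=\min_{i\in J_*}|\beta_i|$. Throughout, $\lambda=1-\theta$.

## 2. BACKGROUND

### 2.1. The forward selection algorithm

For a selected set $Q$, define

$$u_j(Q)=\langle X_j,Res(Y\mid X_Q)\rangle,\qquad d_j(Q)=\|Res(X_j\mid X_Q)\|.$$

FS adds a $j\notin Q$ maximizing the score $|u_j(Q)|/d_j(Q)$, while OMP maximizes $|u_j(Q)|$. We call the result the *population path*. It is also the path for a noiseless fixed design with Gram matrix $\Sigma$. Let $T(\Sigma,\beta)$ be the first step at which it contains $J_*$, under the least favourable tie-breaking. The *sample path* $\hat J_t$ applies the same rule to centred and standardized data.

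For $j\notin A$, let $a(j,A)=\Sigma_{AA}^{-1}\Sigma_{Aj}$. If $A=J_*\cup Q$, then $u(Q)=\Sigma b$ for some $b$ supported on $A$, and $u(Q)$ vanishes on $Q$. Hence

$$u_j(Q)=\sum_{i\in J_*\setminus Q}a_i(j,A)\,u_i(Q),\qquad j\notin A. \tag{1}$$

If $J_*\not\subseteq Q$, then $b\ne0$, so $u_i(Q)\neq0$ for some true variable $i$.

### 2.2. Row-sparse and diagonally dominant designs

Let $\mathcal C(s,\mu)$ be the class of positive definite correlation matrices with at most $s$ nonzero off-diagonal entries per row, each at most $\mu$ in absolute value. Let $\mathcal D(\theta)$ be the class with $\max_j\sum_{\ell\ne j}|\Sigma_{j\ell}|\le\theta$. Then $\mathcal C(s,\mu)\subseteq\mathcal D(s\mu)$, and matrices in $\mathcal D(\theta)$ have all eigenvalues at least $\lambda$. The worst-case path length per true variable is

$$R(s,\mu)=\sup\{T(\Sigma,\beta)/k:\ \Sigma\in\mathcal C(s,\mu),\ \beta\ne0\},$$

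where the supremum also runs over $p$.

## 3. MAIN RESULTS

The following assumptions are used only for statements about the sample path. All parameters may depend on $n$ unless we say they are fixed.

**Assumption 1** *The pairs $(\mathbf X_i,\epsilon_i)$ are iid with mean zero. The predictors have covariance $\Sigma$ and are uncorrelated with the noise, which has variance $\sigma^2$. The sub-Gaussian norms of $X_{ij}$ and $\epsilon_i/\sigma$ are bounded by a constant.*

**Assumption 2** *We have $p\ge2$, $\ k^2\log(p)/n\to0$, and $\sigma^2\log(p)/(n\beta_{min}^2)\to0$.*

For fixed $\sigma$ and diverging $k$, these follow from the assumptions of Wieczorek and Lei, whose lower bound on $\beta_{min}$ carries an extra factor $k$.

### 3.1. The exact threshold for path-consistency

**Theorem 3.1.** *Let $s\ge2$.*

1. *$R(s,\mu)=1$ if and only if $\mu\le\mu_s$.*
2. *Fix $\gamma\in(0,1)$. If $\Sigma\in\mathcal C(s,(1-\gamma)\mu_s)$ and Assumptions 1 and 2 hold, then $\mathbb P(\hat J_k=J_*)\to1$.*
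3. *Fix $s$ and $\mu>\mu_s$. For all sufficiently large $k$ and all $p>k$, there are $\Sigma\in\mathcal C(s,\mu)$ and $\beta$ with nonzero entries in $[1,3]$ such that, under Assumptions 1 and 2, the first selected variable is spurious with probability tending to one.*

The proof is in Appendix A.2.

For comparison, the cumulative coherence condition of Tropp (2004) implies his exact recovery condition when $\mu<1/(2s)$. Soussen et al. (2013) show that the latter condition also governs noiseless FS. The clique example in Section 3.1 of Wieczorek and Lei, taken with $s+1$ variables, fails at $1/(2s-1)$. Neither bound is the threshold, because $1/\mu_s=2s-s/(2s-1)$. At $s=2$, the threshold is $0.3$, whereas $1/(3.4s)\approx0.147$.

### 3.2. A square-root law for path length

The next result needs only diagonal dominance.

**Theorem 3.2.** *Let $\Sigma\in\mathcal D(\theta)$ with $\theta<1$.*

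1. *For every $\beta\neq0$,*
$$T(\Sigma,\beta)\le k\sqrt{\frac{\pi}{2(1-\theta)}}.$$
2. *Fix $\theta$ and $c>\sqrt{\pi/\{2(1-\theta)\}}$, and let $K=\min\{p,\lfloor ck\rfloor\}$. Under Assumptions 1 and 2, $\mathbb P(J_*\subseteq\hat J_K)\to1$.*

The proof is in Appendix A.3. The population bound involves neither $p$ nor the relative sizes of the coefficients.

*Remark.* The theorem is false if $1-\theta$ is replaced by the smallest eigenvalue $\lambda_{min}(\Sigma)$, as a standard proxy design shows. Let $X_1,\dots,X_k,z_1,\dots,z_m$ be orthonormal, with $k\ge4$. Take the signal to be $e=k^{-1/2}\sum_{i\le k}X_i$, and the spurious predictors to be $\rho e+\sqrt{1-\rho^2}\,z_j$ with $\rho=\sqrt{2/k}$.

For spurious $Q$, put $v=\|Res(e\mid X_Q)\|^2$. An unselected variable with loading $x$ on $e$ has score $xv/\sqrt{1-x^2+x^2v}$, which increases in $x$. All spurious variables therefore enter first. The matrix expressing the orthonormal variables in terms of the predictors has norm at most $\sqrt2(1+\rho\sqrt m)$, so $1/\lambda_{min}(\Sigma)\le8p/k$. Thus $T=p\ge k/\{8\lambda_{min}(\Sigma)\}$.

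### 3.3. On the sharpness of the square-root law

**Theorem 3.3.**

1. *For each $\theta\in(0,1)$ there is an $s_0$ such that, for all $s\ge s_0$,*
$$\sqrt{\frac{\pi}{2(1-\theta)}}-\frac32\ \le\ R(s,\theta/s)\ \le\ \sqrt{\frac{\pi}{2(1-\theta)}}.$$
2. *For all $s\ge3$ and $0<\mu<1/s$,*
$$\frac1{12\sqrt{1-s\mu}}\ \le\ R(s,\mu)\ \le\ \sqrt{\frac{\pi}{2(1-s\mu)}}.$$
3. *For all $s\ge3$ and $\mu\ge1/s$, $R(s,\mu)=\infty$, even if $k$ is restricted to equal $4s$.*

The proof is in Appendix A.4. In our examples all nonzero coefficients equal one, and FS selects every spurious variable before any true one. This follows from finitely many strict inequalities. Hence, for each fixed example with Gaussian data, the sample path does the same with probability tending to one.

## 4. PRACTICAL CHOICE OF PATH LENGTH

Theorem 3.2 says how long to run FS as a screening method. At $\theta=0.9$, $4k$ steps suffice. At $\theta=0.99$, $13k$ steps suffice, and by Theorem 3.3, $11k$ steps may not. Pruning the resulting model restores exact selection.

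**Corollary 4.1.** *In the setting of Theorem 3.2(2), let $\ell_n$ satisfy $\sigma\sqrt{\log(p)/n}\ll\ell_n\ll\beta_{min}$. Fit least squares on $\hat J_K$ and retain the variables whose coefficients exceed $\ell_n$ in absolute value. The retained set is $J_*$ with probability tending to one.*

The proof is at the end of Appendix A.3. For fixed $s\ge2$ and $\mu\in(\mu_s,1/s)$, no rule for stopping on the FS path is consistent over all of $\mathcal C(s,\mu)$, but a path of length $O(k)$ followed by pruning is.

## 5. DISCUSSION

For $s\ge3$, row-sparse designs fall into three regimes. The population path is always correct up to $\mu_s$. Between $\mu_s$ and $1/s$, its worst-case length has order $k/\sqrt{1-s\mu}$. From $1/s$ onward, it can include arbitrarily many spurious variables before the first true one.

These are worst-case statements, and particular designs may behave much better. We have not found the leading constant of $R(s,\mu)$ for fixed $s$, or its order when $s=2$. Nor do we claim that the sample size in Assumption 2 is necessary. It remains open whether cross-validation stops after the last true variable in the middle regime.

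## BIBLIOGRAPHY

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Volume II (2nd ed.). Wiley.

Kesten, H. (1959). Symmetric random walks on groups. *Transactions of the American Mathematical Society 92*(2), 336–354.

Kozbur, D. (2020). Analysis of testing-based forward model selection. *Econometrica 88*(5), 2147–2173.

Lin, H., V. Mirrokni, and D. P. Woodruff (2026). The condition-number barrier in sparse least squares. *arXiv preprint arXiv:2608.02588*.

Malioutov, D. M., J. K. Johnson, and A. S. Willsky (2006). Walk-sums and belief propagation in Gaussian graphical models. *Journal of Machine Learning Research 7*, 2031–2064.

Soussen, C., R. Gribonval, J. Idier, and C. Herzet (2013). Joint k-step analysis of orthogonal matching pursuit and orthogonal least squares. *IEEE Transactions on Information Theory 59*(5), 3158–3174.

Tropp, J. A. (2004). Greed is good: Algorithmic results for sparse approximation. *IEEE Transactions on Information Theory 50*(10), 2231–2242.

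Wang, H. (2009). Forward regression for ultra-high dimensional variable screening. *Journal of the American Statistical Association 104*(488), 1512–1524.

Wieczorek, J. and J. Lei (2022). Model selection properties of forward selection and sequential cross-validation for high-dimensional regression. *The Canadian Journal of Statistics 50*(2), 454–470.

Zhang, T. (2011). Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Transactions on Information Theory 57*(9), 6215–6221.

## APPENDIX

### A.1. Preliminaries

Let $\Sigma\in\mathcal D(\theta)$ with $\theta<1$. Let $W=|\Sigma-I|$ entrywise, and put $G_A=(I-W_{AA})^{-1}$. Expanding $\Sigma_{AA}^{-1}$ in a Neumann series gives $|\Sigma_{AA}^{-1}|\le G_A$ entrywise. Therefore

$$|a(j,A)|\le G_AW_{Aj},\qquad d_j(A)^2\ge1-W_{jA}G_AW_{Aj}. \tag{2}$$

This is the walk-sum comparison of Malioutov et al. (2006). It implies $\|a(j,A)\|_1\le\theta/\lambda$. The eigenvalue bound also gives $\lambda\le d_j(A)^2\le1$ for $j\notin A$.

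Let $\hat u$ and $\hat d$ be the analogues of $u$ and $d$ computed from sample covariances. Sample FS maximizes $|\hat u_j(Q)|/\hat d_j(Q)$, and sample OMP maximizes $|\hat u_j(Q)|/\hat d_j(\emptyset)$.

**Lemma A.1.** *Fix $\theta<1$ and $c\ge1$, and let Assumptions 1 and 2 hold with $\Sigma\in\mathcal D(\theta)$. The following statements hold uniformly over $Q$ with $|Q|\le ck$ and $J_*\not\subseteq Q$. For $j\notin Q$, we have $\hat d_j(Q)/d_j(Q)=1+o_P(1)$. For $j\notin A=J_*\cup Q$,*

$$|\hat u_j(Q)|\le\sum_{i\in J_*\setminus Q}|a_i(j,A)|\,|\hat u_i(Q)|+o_P(1)\max_{i\in J_*}|\hat u_i(Q)|,$$

*and the last maximum is positive with probability tending to one.*

*Proof.* Let $S$ be the sample covariance matrix and $\zeta=\max_{j,\ell}|S_{j\ell}-\Sigma_{j\ell}|$. Let $\xi$ be the largest absolute sample covariance between a predictor and the noise. Bernstein's inequality and a union bound show that $\zeta$ and $\xi/\sigma$ are $O_P(\sqrt{\log(p)/n})$. Thus $k\zeta+\xi/\beta_{min}=o_P(1)$.

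For any $x$ with at most $(c+1)k$ nonzero entries,

$$|x^T(S-\Sigma)x|\le(c+1)k\zeta\,x^T\Sigma x/\lambda.$$

Squared residual norms are minima of such quadratic forms, which proves the first claim.

Next let $b=\beta-\hat\beta_Q$, where $\hat\beta_Q$ is the least squares fit on $Q$. This vector is supported on $A$, and $\|b\|_\infty\ge\beta_{min}$ because a true variable is missing from $Q$. We have

$$\hat u(Q)=\Sigma b+e,\qquad\|e\|_\infty\le|A|\zeta\|b\|_\infty+\xi, \tag{3}$$

so $\|e\|_\infty=o_P(1)\|b\|_\infty$. Diagonal dominance gives $\|(\Sigma b)_A\|_\infty\ge\lambda\|b\|_\infty$. Since $\hat u(Q)$ vanishes on $Q$,

$$\max_{i\in J_*}|\hat u_i(Q)|\ge(\lambda-o_P(1))\|b\|_\infty.$$

The result now follows from $(\Sigma b)_j=a(j,A)^T(\Sigma b)_A$ and $\|a(j,A)\|_1\le\theta/\lambda$. ∎

### A.2. Proof of Theorem 3.1

**Walks on the tree.** For $\mu<1/s$, let $F(\mu)=\sum_{\ell\ge1}t_\ell\mu^\ell$. Here $t_\ell\le s^\ell$ counts the walks of length $\ell$ from the root of the infinite $s$-regular tree that never return to the root. We evaluate $F$ by the classical recursion (Kesten, 1959).

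Let $g$ be the generating function of closed walks from a non-root vertex that stay in the subtree below it. Splitting into excursions gives $g=1/\{1-(s-1)\mu^2g\}$, so $r=\mu g$ satisfies

$$r=\mu\{1+(s-1)r^2\}.$$

Split a non-returning walk at its last visit to each ancestor of its endpoint. This shows that the walks ending at a given vertex of depth $h$ contribute $r^h$. Since $F$ is finite, we have $(s-1)r<1$ and

$$F(\mu)=\sum_{h\ge1}s(s-1)^{h-1}r^h=\frac{sr}{1-(s-1)r}.$$

Note that $s\mu_s\le3/5$. At $\mu=\mu_s$, the only root with $(s-1)r<1$ is $r=1/(2s-1)$, so $F(\mu_s)=1$. The series $F$ has nonnegative coefficients and no constant term. Hence $F(\mu)\le\mu/\mu_s$ for $\mu\le\mu_s$, and $F(\mu)>1$ for $\mu>\mu_s$.

**Comparison with the tree.** Let $\Sigma\in\mathcal C(s,\mu)$ with $0<\mu\le\mu_s$, and let $j$ be spurious. Form the graph of nonzero correlations on $J_*\cup\{j\}$. By (2), $\|a(j,J_*)\|_1$ is at most the sum of $\mu^{\text{length}}$ over walks of positive length from $j$ that never return to $j$. These walks lift injectively to non-returning walks on the universal cover of the component of $j$, which is a subtree of the $s$-regular tree.

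Some walk counted by $F$ is missed. This is clear if the component has a vertex of degree less than $s$. Otherwise the non-backtracking random walk on its directed edges is a finite doubly stochastic chain, so every state is recurrent. Some non-backtracking walk from $j$ then returns to $j$, and its lift is missed. Consequently

$$M:=\max_{j\notin J_*}\|a(j,J_*)\|_1<F(\mu)\le\mu/\mu_s\le1.$$

**Sufficiency.** We next show that, for $Q\subsetneq J_*$ and $a=a(j,J_*)$,

$$\sum_{i\in J_*}|a_i|\,d_i(Q)\le M\,d_j(Q). \tag{4}$$

This inequality is due to Soussen et al. (2013, Lemma 2), and we include a short proof. Let $x$ be its left side, and put $y=\sum_i|a_i|\sqrt{1-d_i(Q)^2}$. The triangle inequality in $\mathbb R^2$ gives $x^2+y^2\le M^2$. The projection of $X_j$ on $X_Q$ has norm at most $y$. Hence

$$x^2\le M^2-y^2\le M^2(1-y^2)\le M^2d_j(Q)^2.$$

By (1) and (4), every spurious FS score is at most $M$ times the largest true score. For OMP this follows from (1) alone. Induction on the step gives $R(s,\mu)=1$. Under the conditions of part 2, Lemma A.1 with $\theta=3/5$ bounds the corresponding sample ratio by $1-\gamma+o_P(1)$, uniformly in $Q$. This proves part 2.

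**Necessity.** Let $\mu>\mu_s$ and $\mu'=\min\{\mu,2/(3s)\}>\mu_s$. Truncate the $s$-regular tree at depth $h$, and let $W$ be $\mu'$ times its adjacency matrix. Put $\Sigma=I-W$. Let the root be spurious and all other vertices true.

As in Tropp (2004), we choose the coefficients to equalize the true scores: $\beta_{J_*}=G_{J_*}\mathbf 1$. These coefficients lie in $[1,3]$. At the first step every true score is one, while the root has score $\mathbf 1^TG_{J_*}W_{J_*,\mathrm{root}}$. As $h\to\infty$, this increases to $F(\mu')>1$. For a large fixed $h$ the root enters first, which completes part 1.

For part 3, pad this design with orthogonal true variables having coefficient one, and with orthogonal spurious variables. The first-step sample scores differ from their population values by $O_P(k\zeta+\xi)=o_P(1)$, uniformly over the variables. ∎

### A.3. Proof of Theorem 3.2

The central step is a counting bound that makes no reference to $\beta$.

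**Proposition A.2.** *Let $\Sigma\in\mathcal D(\theta)$ with $\theta<1$, and let $\tau\in(0,1]$. Let $j_1,\dots,j_m$ be distinct spurious variables, and put $A_t=J_*\cup\{j_1,\dots,j_t\}$. Suppose that*

$$\sum_{i\in J_*}|a_i(j_t,A_{t-1})|\ge\tau\,d_{j_t}(A_{t-1}),\qquad1\le t\le m. \tag{5}$$

*Then $k+m\le k\sqrt{\pi/(2\kappa)}$, where $\kappa=\lambda\tau^2$.*

*Proof.* **Step 1: a killed walk.** Consider the walk on the variables that moves from $x$ to $y$ with probability $W_{xy}$ and otherwise dies. At each step it dies with probability at least $\lambda$.

Let $\phi_t(x)$ be the probability, starting from $x$, that the first position outside $A_{t-1}$ is $j_t$. Time zero is included. Thus $\phi_t$ equals $G_{A_{t-1}}W_{A_{t-1},j_t}$ on $A_{t-1}$, equals one at $j_t$, and vanishes elsewhere. Define

$$f_t=\sum_{x\in J_*}\phi_t(x),\qquad N_t=\sum_x\phi_t(x),\qquad\delta_t=1-W_{j_t,A_{t-1}}G_{A_{t-1}}W_{A_{t-1},j_t}.$$

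Here $\delta_t>0$, because it is a Schur complement in the positive definite matrix $I-W$. By (2) and (5),

$$f_t^2\ge\tau^2\delta_t. \tag{6}$$

**Step 2: records.** For $1\le l<t$, let $q_{lt}$ be the probability, starting from $j_l$, that the first position outside $A_l$ is $j_t$. Define $q_{0t}$ in the same way, with $A_0=J_*$ and a uniform starting point in $J_*$. Put $f_0=N_0=k$.

Take a walk that starts in $A_{t-1}$ and is counted by $\phi_t$. Let $l$ be the largest index such that it visits $j_l$ before reaching $j_t$, with $l=0$ if there is none. If $l\ge1$, its first position outside $A_{l-1}$ is $j_l$, and its first position outside $A_l$ is $j_t$. Conversely, these two events imply that the walk is counted by $\phi_t$ and has index $l$. This is a ladder decomposition in the sense of Feller (1971, Chapter XII). Applying the strong Markov property and summing over starting points gives

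$$f_t=\sum_{l=0}^{t-1}f_lq_{lt},\qquad N_t=1+\sum_{l=0}^{t-1}N_lq_{lt}. \tag{7}$$

**Step 3: symmetry forces killing.** Block inversion gives $G_{A_t}(x,j_t)=\phi_t(x)/\delta_t$. Since $G_{A_t}$ is symmetric, a walk started at $j_t$ makes on average

$$\sum_{x\in A_t}G_{A_t}(j_t,x)=N_t/\delta_t$$

visits to $A_t$ before leaving it or dying. It therefore dies inside $A_t$ with probability at least $\lambda N_t/\delta_t$. Put $y_t=N_t/f_t$, so that $y_0=1$. Using (6),

$$\sum_{t'>t}q_{tt'}\le1-\frac{\kappa y_t}{f_t}\quad(t\ge1),\qquad\sum_{t'>0}q_{0t'}\le1-\kappa. \tag{8}$$

The second inequality holds because the walk must survive its first step.

**Step 4: a convex potential.** Define

$$\Psi_\kappa(y)=\int_0^\infty\exp(-\kappa yx-\kappa x^2/2)\,dx.$$

The function $\Psi=\Psi_\kappa$ is positive and convex. It satisfies $\Psi'(y)=\kappa y\Psi(y)-1$ and $\Psi(0)=\sqrt{\pi/(2\kappa)}$.

By (7), the weights $f_lq_{lt}/f_t$, for $l<t$, sum to one, and the corresponding average of the $y_l$ is $y_t-1/f_t$. Apply Jensen's inequality, then the tangent bound at $y_t$, and then (8):

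$$\begin{aligned}
\sum_{l<t}f_lq_{lt}\Psi(y_l)&\ge f_t\Psi(y_t-1/f_t)\\
&\ge f_t\Psi(y_t)-\Psi'(y_t)\\
&=1+(f_t-\kappa y_t)\Psi(y_t)\\
&\ge1+\sum_{t'>t}f_tq_{tt'}\Psi(y_t).
\end{aligned}$$

Sum over $t=1,\dots,m$. The terms with $l\ge1$ on the left cancel the sums on the right, leaving

$$m\le k\Psi(1)\sum_{t}q_{0t}\le k(1-\kappa)\Psi(1).$$

Finally, $\Psi(0)\ge\Psi(1)-\Psi'(1)=1+(1-\kappa)\Psi(1)$. Hence $k+m\le k\Psi(0)$. ∎

*Proof of Theorem 3.2.* Suppose FS or OMP adds a spurious $j$ to a set $Q\not\supseteq J_*$, and let $A=J_*\cup Q$. All residual norms are at most one, and $d_j(Q)\ge d_j(A)$. For either algorithm, it follows that

$$0<\max_{i\in J_*}|u_i(Q)|\le|u_j(Q)|/d_j(A).$$

By (1), $\sum_{i\in J_*}|a_i(j,A)|\ge d_j(A)$. The $m=T-k$ spurious variables selected before the last true one, listed in order, therefore satisfy (5) with $\tau=1$. This proves part 1.

For part 2, put $\tau=c^{-1}\sqrt{\pi/(2\lambda)}<1$. Repeat the argument using Lemma A.1 and $d_j(A)\ge\sqrt\lambda$. With probability tending to one, (5) holds for every false selection made in the first $K$ steps while a true variable is missing. If $K=p$, there is nothing to prove. Otherwise $J_*\not\subseteq\hat J_K$ would give $m\ge K-k+1$ such selections. Then $k+m>ck$, contradicting Proposition A.2. ∎

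*Proof of Corollary 4.1.* On the event $J_*\subseteq Q=\hat J_K$, (3) holds with $A=Q$, and $\hat u(Q)$ vanishes on $A$. Hence $\lambda\|b\|_\infty\le K\zeta\|b\|_\infty+\xi$. It follows that $\|\hat\beta_Q-\beta\|_\infty=O_P(\sigma\sqrt{\log(p)/n})=o_P(\ell_n)$. ∎

### A.4. Proof of Theorem 3.3

The upper bounds follow from Theorem 3.2. For the lower bounds, we take $\Sigma=I-W$, where $W$ is $\mu$ times the adjacency matrix of a graph with maximum degree at most $s$, and $s\mu\le1$. The vertices are divided into layers $0,1,\dots,m$. Layer $0$ is $J_*$, and $\beta$ equals one on it. Let $Q_t$ be the union of layers $1,\dots,t-1$, and put $d_*=\min_{i\in J_*}d_i(J_*^c)$.

**Lemma A.3.** *Suppose $\Sigma$ is positive definite and, for each $1\le t\le m$ and each $j$ in layer $t$,*

$$d_*|u_j(Q_t)|>\max_{i\in J_*}|u_i(Q_t)|.$$

*Then FS and OMP select all spurious variables before any true one, so $T=p$.*

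*Proof.* For $Q\subseteq J_*^c$ we have $u(Q)=b-Wb$. Here $b$ equals one on $J_*$, equals $G_QW_{QJ_*}\mathbf 1$ on $Q$, and vanishes elsewhere. Thus $b_x$ is the probability that the killed walk from $x$ reaches $J_*$ without leaving $Q\cup J_*$. It lies in $[0,1]$ and increases with $Q$.

It follows that $u_i(Q)=1-(Wb)_i\ge0$ decreases with $Q$ for true $i$, while $|u_j(Q)|=(Wb)_j$ increases for unselected spurious $j$. Given $Q\subsetneq J_*^c$, take an unselected $j$ in the first incomplete layer $t\ge1$. Since $Q\supseteq Q_t$, the score of $j$ strictly exceeds every true score. ∎

**Proof of parts 2 and 3.** For part 3 it suffices to take $\mu=1/s$. Put $\theta=s\mu\le1$, $h=\lfloor s/3\rfloor$, and $w=h\mu\in[\theta/5,\theta/3]$.

Layer $0$ has $4s$ vertices, and each of the layers $1,\dots,m$ has $2s$. Join each half of layer $0$ to layer $1$ by an $h$-regular bipartite graph, and join later consecutive layers in the same way. Add regular graphs within layers so that all degrees are $s$, except in layer $m$, where they are $s-h$. Every vertex is connected to that deficient layer, so $\Sigma$ is positive definite even when $\theta=1$.

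For true $i$, the quantity $1-d_i(J_*^c)^2$ is the probability that the walk from $i$ steps into $J_*^c$ and first leaves it at $i$. Hence $d_*^2\ge1-w\ge2/3$.

For $Q=Q_t$, the vector $b$ takes a constant value $b_l$ on each layer $l$, with $b_0=1$ and $b_t=0$. The equations $u_x=0$ for $x\in Q_t$ give

$$b_1-b_2\le2(1-b_1)\quad(t\ge2),\qquad b_l-b_{l+1}\le b_{l-1}-b_l\quad(2\le l<t).$$

Summing the increments yields $1\le(2t-1)(1-b_1)$. For true $i$, therefore,

$$u_i=\lambda+w(1-b_1)\ge\theta/(10t).$$

The vector $u$ is supported on layers $0$ and $t$. Also $\sum_xu_x=\lambda\sum_xb_x$, because $b$ is supported on vertices of degree $s$. For $j$ in layer $t$, this gives

$$2u_i-|u_j|\le\lambda(t+1)\le2\lambda t.$$

If $36\lambda m^2\le\theta$, then $2\lambda t\le\theta/(18t)\le5u_i/9$. Thus $|u_j|\ge13u_i/9>u_i/d_*$, and Lemma A.3 gives $T/k=1+m/2$.

When $\lambda=0$, any $m$ is allowed, which proves part 3. Otherwise take $m=\lfloor\sqrt{\theta/\lambda}/6\rfloor$. Then

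$$R(s,\mu)\ge1+m/2\ge1/(12\sqrt\lambda),$$

where the first inequality is trivial if $m=0$. This proves part 2.

**Proof of part 1.** For $\theta\le1/2$ the claimed lower bound is less than one, so assume $\theta>1/2$. We first build a weighted model with many thin layers, each of which exactly ties with the true variables. We then realize it as a graph.

*Step 1: the weighted model.* A stage consists of positive layer masses $\nu=(\nu_0,\dots,\nu_t)$ with $\nu_0=1$, and a symmetric nonnegative matrix $E$ of edge masses. We require the unused capacity $v=\theta\nu-E\mathbf 1$ to be nonnegative.

Put $L=\operatorname{diag}(\nu)-E$. Then $L\mathbf 1=\lambda\nu+v>0$, so $L$ is positive definite and $L^{-1}$ is entrywise nonnegative. Define

$$B=(L^{-1}v)_0,\qquad C=\mathbf 1^Tv,\qquad D=v^TL^{-1}v,\qquad Z=\lambda\nu^TL^{-1}v=C-D\ge0.$$

We maintain the conditions $B>0$ and $C\le\theta B$. Start with the single layer $0$ and $E_{00}=\lambda$. Then $B=(2\theta-1)/\theta$, $C=\theta B$, and $Z=\lambda B$.

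Fix $\alpha\in(0,1/2)$. To pass to the next stage, append a layer of mass $\alpha B$, with edge masses $\alpha v$ to the old layers and no internal edges. Thus

$$L'=\begin{pmatrix}L&-\alpha v\\-\alpha v^T&\alpha B\end{pmatrix},\qquad v'=\begin{pmatrix}(1-\alpha)v\\\alpha(\theta B-C)\end{pmatrix}\ge0.$$

Direct substitution shows that $(L')^{-1}v'=(\omega L^{-1}v,\ \rho)$, where

$$\rho=\frac{\theta B-C+(1-\alpha)D}{B-\alpha D}=1-\frac{\lambda B+Z}{B-\alpha D}\in[0,1],\qquad\omega=1-\alpha+\alpha\rho.$$

It follows that

$$B'=\omega B,\qquad Z'=\omega Z+\lambda\alpha B\rho,\qquad\theta B'-C'=(1-2\alpha)(\theta B-C)+\alpha\theta B\rho\ge0.$$

So the construction can be continued indefinitely.

*Step 2: the total mass.* Index these quantities by the stage $t$. Since $\rho\le\omega$, the ratio $Z/B$ grows by at most $\lambda\alpha$ per stage, so $Z_t/B_t\le\lambda(1+\alpha t)$. Since $D\le B$,

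$$\frac{B_{t+1}}{B_t}=1-\alpha(1-\rho_t)\ge1-\frac{\alpha\lambda(2+\alpha t)}{1-\alpha}.$$

Fix $x_0>0$, take $m=\lfloor x_0/\alpha\rfloor$ stages, and let $\alpha\to0$. The appended mass $\sum_{t<m}\alpha B_t$ has limit inferior at least

$$B_0\int_0^{x_0}\exp(-2\lambda x-\lambda x^2/2)\,dx.$$

This tends to $(1-\lambda/\theta)\Psi_\lambda(2)$ as $x_0\to\infty$. Convexity gives $\Psi_\lambda(2)\ge\Psi_\lambda(0)-2$. Moreover, $\lambda\{\Psi_\lambda(0)-2\}=\sqrt{\pi\lambda/2}-2\lambda\le\pi/16$. Since $\theta>1/2$,

$$1+(1-\lambda/\theta)\Psi_\lambda(2)\ge\Psi_\lambda(0)-1-\pi/8.$$

As $\pi/8<1/2$, some finite model satisfies

$$\sum_{t=0}^m\nu_t>\sqrt{\frac{\pi}{2(1-\theta)}}-\frac32. \tag{9}$$

*Step 3: breaking the ties.* Let $P=\operatorname{diag}(\nu)^{-1}E$, whose row sums are at most $\theta$. Write $P_{<t}$ for its restriction to layers $0,\dots,t-1$, and define

$$\Phi_t(P)=\sum_{l<t}P_{tl}\,\{(I-P_{<t})^{-1}\}_{l0}.$$

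In terms of the quantities at stage $t-1$, we have $\Phi_t(P)=\alpha(L^{-1}v)_0/(\alpha B)=1$. Each $\Phi_t$ is a power series in the entries of $P$ with nonnegative coefficients and no constant term.

Now run Steps 1 and 2 with some $\theta'\in(1/2,\theta)$, close enough to $\theta$ that (9) can still be met. Multiply $E$ by a factor in $(1,\theta/\theta')$. Then all $\Phi_t(P)$ exceed one, and the row sums of $P$ are less than $\theta$. These inequalities and (9) are strict. We may therefore perturb the masses so that $\nu_t=I_t/I_0$ for positive integers $I_t$.

*Step 4: the graph.* Given $s$, put $\mu=\theta/s$, and let layer $t$ be a copy of $\{1,\dots,I_t\}\times\mathbb Z_s$. For $t\ne l$, the integer $h_{tl}=\lfloor P_{tl}/(\mu I_l)\rfloor$ is symmetric in $t$ and $l$, and is at most $s$. Join $(x,z)$ in layer $t$ to $(x',z')$ in layer $l$ whenever $z+z'$ modulo $s$ lies in $\{0,\dots,h_{tl}-1\}$. Within layer $0$, place a circulant graph of degree $2\lfloor P_{00}/(2\mu)\rfloor$.

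Let $P^{(s)}_{tl}$ be $\mu$ times the number of neighbours in layer $l$ of a vertex in layer $t$. Then $P^{(s)}\le P$ entrywise, so every degree is at most $s$ and $\Sigma\in\mathcal C(s,\theta/s)$. Also $P^{(s)}\to P$ as $s\to\infty$.

For $Q=Q_t$, the vector $b$ in Lemma A.3 is constant on layers, with values proportional to column $0$ of $(I-P^{(s)}_{<t})^{-1}$. Hence, for $j$ in layer $t$ and $i\in J_*$,

$$|u_j(Q_t)|/u_i(Q_t)=\Phi_t(P^{(s)})\longrightarrow\Phi_t(P)>1.$$

Finally, $d_*^2\ge1-s\mu^2/\lambda\to1$. Lemma A.3 therefore applies for all large $s$, giving $T/k=p/k=\sum_t\nu_t$. Together with (9), this proves part 1. ∎
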